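# Hardness of the Euclidean traveling salesman problem with constant accuracy radius in dimensions three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accuracy radius of an optimal tour is the largest relative error in the distances under which the tour is certain to remain optimal. We study the Euclidean traveling salesman problem in a fixed dimension $d\ge 3$, on instances whose accuracy radius is at least a small positive constant. Unless NP = RP, such instances cannot be solved in polynomial time, although the problem has an approximation scheme. Under the randomized Gap Exponential Time Hypothesis they require time $2^{\Omega(n^{1-1/d})}$, which matches the best algorithm for arbitrary instances with $n$ points.

We also show that approximating the accuracy radius within some additive constant is NP-hard, even when polynomially many best tours are supplied. For a small constant $\delta$, it is NP-hard even to find a tour that is optimal after some relative perturbation of size $\delta$.

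**Keywords:** traveling salesman problem, sensitivity analysis, accuracy radius, stability radius, $k$-best solutions, Bilu–Linial stability.

## 1. Introduction

Consider a set $V$ of $n$ points in $\mathbf R^d$, where $d$ is fixed. The ground set $E$ consists of all pairs of points, and the weight $c^o(e)$ of a pair is its Euclidean length. Feasible solutions are the edge sets of Hamiltonian cycles, called *tours*. We write $w(S)$ for the total length of $S\subseteq E$, $S'\otimes S''$ for the symmetric difference, and $\varrho$ for the smallest distance in $V$.

For $\delta\in[0,1)$ let
$$T_\delta=\{c\in\mathbf R^E:\ |c(e)-c^o(e)|\le\delta\, c^o(e)\ \text{ for all } e\in E\}.$$
The *accuracy radius* $r^a$ of an optimal tour $F^o$ is the supremum of those $\delta$ for which $F^o$ is optimal throughout $T_\delta$. The *stability radius* $r^s$ is the corresponding quantity for absolute errors below $\varrho$. With all weights allowed to vary, Theorem 2 of Libura (2000) gives
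$$r^a=\min\Big\{1,\ \min_{F\ne F^o}\frac{w(F)-w(F^o)}{w(F\otimes F^o)}\Big\},\qquad r^s=\min\Big\{\varrho,\ \min_{F\ne F^o}\frac{w(F)-w(F^o)}{|F\otimes F^o|}\Big\}.\tag{1}$$
Both radii vanish when several tours are optimal, so they depend only on $V$. It also follows from (1) that $\varrho\, r^a\le r^s$.

Exact sensitivity analysis of NP-hard problems is itself hard (van Hoesel and Wagelmans, 1999). Libura (2000) therefore asked for approximate values of the radii and derived bounds from the $k$ best solutions, following Libura et al. (1998). Hardness of exact values does not exclude such approximations. It also leaves open whether instances with a clearly distinguished optimum are easy. This leads to the question studied here:

*Can an accuracy radius bounded away from zero be recognized efficiently, and does it help in finding the optimal tour?*

The second half of the question is the problem of stable instances of Bilu and Linial (2012). An instance is $\gamma$-stable in their sense exactly when $r^a>(\gamma-1)/(\gamma+1)$. Mihalák et al. (2011) solve $1.8$-stable metric instances, that is, those with $r^a>2/7$, by a greedy algorithm. We know of no earlier lower bound for metric instances whose accuracy radius is at least a positive constant.

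For Euclidean instances a positive answer might be expected. They have a polynomial-time approximation scheme in every fixed dimension (Arora, 1998). For other problems, the techniques behind such schemes solve $(1+\varepsilon)$-stable instances exactly for every fixed $\varepsilon>0$. This is so for $k$-means and $k$-median in fixed dimension (Friggstad et al., 2019) and for independent sets in planar graphs (Angelidakis et al., 2019).

We show that the answer is negative for every $d\ge3$. In each of the following statements $\delta$ is a small positive constant that does not depend on $d$.

- Instances with $r^a\ge\delta$ cannot be solved in polynomial time unless NP = RP. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH) they need time $2^{\Omega(n^{1-1/d})}$ (Theorem 3). De Berg et al. (2023) solve all instances in time $2^{O(n^{1-1/d})}$, with exact comparison of lengths counted at unit cost. Under Gap-ETH, then, the promise $r^a\ge\delta$ does not even improve the order of the exponent.
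- For any fixed $\varepsilon>0$ it is NP-hard to distinguish $r^a\ge\delta$ from $r^a\le\varepsilon$, even when polynomially many best tours are given (Theorem 4).
- It is NP-hard to find a tour that is optimal for at least one $c\in T_\delta$ (Theorem 5). Hence, unless P = NP, Arora's scheme cannot be strengthened to an $\varepsilon$-optimization scheme (Orlin et al., 2008) or to a $(1+\varepsilon)$-certified algorithm for every $\varepsilon>0$ (Makarychev and Makarychev, 2020).

The closest earlier lower bounds are the lattice reductions of de Berg et al. (2020) and Kisfaludi-Bak et al. (2021), which go back to Itai et al. (1982). They concern the optimal length and give no constant lower bound on $r^a$. In such reductions a logical value is carried by the way a tour traverses a long strip. Changing the value changes the whole strip, which makes the denominators in (1) large.

In our construction all intended tours traverse the long parts identically, and information travels only through the requirement that a tour be connected. The long parts then cancel in both terms of the ratios in (1). We borrow the routing scheme from the cube wiring of de Berg et al. (2020), and the counting of damaged gadgets from Kisfaludi-Bak et al. (2021). Chains of points in $\mathbf R^3$ were used by de Berg et al. (2010) for powers of distances, and stability-preserving reductions through covering problems by Friggstad et al. (2019).

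The tight exponent needs a second ingredient, namely hard stable formulae of linear size. The stable formulae of Paradise (2021) have polynomial size, so we obtain ours from a new isolation theorem.

Section 2 proves the isolation theorem. Section 3 turns formulae into point sets, and Section 4 derives the lower bounds.

## 2. Stable formulae and their isolation

A *$B$-formula* is a list of nonempty clauses, each on at most $B$ distinct variables, in which every variable occurs in at most $B$ clauses. We write $p$ for the number of variables, $u(x)$ for the number of clauses violated by an assignment $x$, and $|x-y|$ for the Hamming distance. A formula is *$\beta$-stable*, where $\beta>0$, if it has a satisfying assignment $y$ such that
$$u(x)\ge\beta\,|x-y|\quad\text{for all }x.\tag{2}$$
In particular, $y$ is then its only satisfying assignment.

In the problem $\mathrm{Gap}(B_0,\beta_0)$ we are given a $B_0$-formula that is either satisfiable or has $u(x)\ge\beta_0p$ for all $x$, and we must decide which. We use the following published facts.

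**(F1)** For some $B_0$ and $\beta_0>0$, $\mathrm{Gap}(B_0,\beta_0)$ is NP-hard (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).

**(F2)** For some $B$ and $\beta>0$ there is a randomized polynomial-time reduction from satisfiability to $B$-formulae with two properties. Unsatisfiable inputs give unsatisfiable formulae. Satisfiable inputs give $\beta$-stable formulae with inverse polynomial probability. This is Hypothesis 1 of Friggstad et al. (2019), proved by Paradise (2021).

**(F3)** For every $\lambda>0$ there are $\alpha\in(0,1/2)$ and $B_1$ such that, for large $p$, a matrix $H_1$ over $GF(2)$ with the following properties can be constructed in polynomial time. It has $p$ columns, at most $\lambda p$ rows, and at most $B_1$ ones in each row and column. Moreover, $|H_1z|\ge|z|$ whenever $|z|\le\alpha p$, where $|\cdot|$ is the Hamming weight. One takes the adjacency matrix of a lossless expander (Capalbo et al., 2002), splits its heavy rows, and counts unique neighbors as in Sipser and Spielman (1996).

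Gap-ETH is due to Dinur (2016) and to Manurangsi and Raghavendra (2017). We use its bounded-occurrence form, which follows from the usual one by sparsification and degree reduction.

**Gap-ETH.** *There are $B_0$ and $\beta_0,c_0>0$ such that no randomized algorithm with error probability at most $1/3$ solves $\mathrm{Gap}(B_0,\beta_0)$ in time $O(2^{c_0p})$.*

Random parity constraints can isolate one satisfying assignment (Valiant and Vazirani, 1986), and sparse ones suffice when exponential time is available (Calabro et al., 2008). For (2) we must also eliminate the assignments that nearly satisfy the formula, and these may be far more numerous. We first delete a few clauses so that the two numbers become comparable.

**Theorem 1** *For every $B_0$ and $\eta\in(0,1]$ there are $B$, $\beta>0$ and a randomized polynomial-time algorithm which, given a $B_0$-formula $\psi$ with sufficiently many variables $p$, returns a $B$-formula $\varphi$ on the same variables such that:*

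*(i) every satisfying assignment of $\varphi$ violates at most $\eta p$ clauses of $\psi$;*

*(ii) if $\psi$ is satisfiable, then $\varphi$ is $\beta$-stable with probability at least $2^{-\eta p}$.*

**Proof.** Put $\lambda=\eta/10$ and $J=\lceil1/\lambda\rceil$, and take $\alpha,B_1,H_1$ from (F3). Choose, in this order,

- $\theta>0$ such that $J\theta\le\eta$ and a set of $B_0p$ elements has at most $2^{\lambda p}$ subsets of size at most $J\theta p$;
- an odd integer $q$ such that $(1+(1-2\alpha)^q)/2\le2^{\lambda-1}$;
- $\mu\in(0,\lambda/2]$ such that a set of $2p$ elements has at most $2^{\lambda p}$ subsets of size at most $2\mu p$;
- an integer $Q\ge16q^2/\mu$.

By the entropy bound for binomial sums, these constants can be chosen independently of $p$.

The algorithm picks uniformly a set $D$ of at most $J\theta p$ clauses and an integer $t\in\{0,\dots,p\}$. It forms a matrix $H_2$ with $R=t+\lceil5\lambda p\rceil\le2p$ independent rows, each the sum of $q$ independently drawn uniform unit vectors. It then deletes every row that uses an index drawn more than $Q$ times in total. Let $H$ consist of the nonzero rows of $H_1$ and the remaining nonzero rows of $H_2$, and let $a$ be a uniformly random vector.

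The formula $\varphi$ consists of the clauses of $\psi$ outside $D$ together with the equations $Hx=a$. Each equation is written as the list of clauses excluding its violating assignments. Clause lengths and numbers of occurrences are bounded by a constant $B$, and (i) holds because $|D|\le\eta p$.

Suppose that $\psi$ is satisfiable. Let $A_i$ be the set of assignments violating at most $i\theta p$ clauses of $\psi$. Since $1\le|A_0|\le\dots\le|A_J|\le2^p$, there is $i<J$ with $|A_{i+1}|\le2^{\lambda p}|A_i|$. By the choice of $\theta$, some set $S\subseteq A_i$ with $|S|\ge2^{-\lambda p}|A_i|$ consists of assignments that all violate the same set $D^*$ of clauses.

With probability at least $2^{-\lambda p}/(p+1)$ the algorithm picks $D=D^*$ and $t=\lceil\log_2|A_{i+1}|\rceil$. Condition on this event. Then
$$|S|\ge2^{t-1-2\lambda p}.\tag{3}$$

If $|z|>\alpha p$, a row of $H_2$ is orthogonal to $z$ with probability
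$$\tfrac12\big(1+(1-2|z|/p)^q\big)\le2^{\lambda-1},$$
where we used that $q$ is odd. Hence
$$\Pr\big(|H_2z|\le2\mu p\big)\le2^{\lambda p}\,2^{(\lambda-1)(R-2\mu p)}\le2^{4\lambda p-R}\le2^{-t-\lambda p}.\tag{4}$$

For a given draw, the expected number of other draws of the same index is at most $2q$. By Markov's inequality, the expected number of deleted rows is therefore at most $2p\cdot q\cdot2q/Q\le\mu p/4$. So with probability at least $3/4$, at most $\mu p$ rows are deleted.

Fix $y\in S$, and apply (4) to the at most $2^t$ vectors $x-y$ with $x\in A_{i+1}$. For large $p$, with probability at least $1/2$,
$$|H(x-y)|\ge\mu p\quad\text{for all }x\in A_{i+1}\text{ with }|x-y|>\alpha p.\tag{5}$$
The matrix $H$ has at most $t+6\lambda p+1$ rows. Thus the event $\mathcal E_y$ that (5) holds and $a=Hy$ has probability at least $2^{-t-6\lambda p-2}$.

On $\mathcal E_y$ the assignment $y$ satisfies $\varphi$. Consider any $x$.

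- If $|x-y|\le\alpha p$, then $x$ violates at least $|x-y|$ equations, by (F3).
- If $x\notin A_{i+1}$, then $x$ violates more than $\theta p$ clauses outside $D$, since $|D|\le i\theta p$.
- In the remaining case $x$ violates at least $\mu p$ equations, by (5).

So $\varphi$ is $\beta$-stable with $\beta=\min\{\theta,\mu\}$, and $y$ is its only satisfying assignment. The events $\mathcal E_y$, $y\in S$, are therefore disjoint, and by (3) their union has probability at least $2^{-8\lambda p-3}$. Removing the conditioning gives the bound $2^{-9\lambda p-3}/(p+1)$, which exceeds $2^{-\eta p}$ for large $p$. ■

## 3. Point sets and tours corresponding to a formula

Fix $B$ and an even integer $m\ge\max\{B+2,6\}$. Let $\varphi$ be a $B$-formula with $p$ variables.

We first describe a covering problem. There is one *group* of *options* for each variable and one for each clause. Let $g\le(B+1)p$ be the number of groups. The options of a variable are its two values. The options of a clause are the assignments of its variables that satisfy it. Each option contains some *items*, as follows.

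- The *root* is an item contained in every option.
- For each variable $v$ of each clause $C$ there are two *link items*, $(v,C,0)$ and $(v,C,1)$. The option $v=a$ contains all items $(v,C,a)$. An option $\sigma$ of $C$ contains the items $(v,C,1-\sigma(v))$, where $v$ runs over the variables of $C$.
- Each group has *private items*, contained in all of its options and in no others. Their number is chosen so that every option has exactly $m$ items. It is at least one.

Next we define a graph $\Gamma$. For each option take a cycle with $2m$ edges, called a *junction*. Its edges are alternately *idle* and *active*, and its $m$ idle edges are labelled by the items of the option.

For each item, join the idle edges carrying its label into one cycle, the *loop* of the item. This is done with new paths, called *wires*, each having at least one inner vertex. Every junction vertex is the end of exactly one wire.

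For a set $\Sigma$ of options, let $F(\Sigma)$ consist of all wire edges, the active edges of the junctions in $\Sigma$, and the idle edges of the other junctions. Every vertex has degree two in $F(\Sigma)$. An item other than the root is *uncovered* if no option of $\Sigma$ contains it.

**Lemma 1** *The loop of each uncovered item is a cycle of $F(\Sigma)$. If the options in $\Sigma$ pairwise share only the root, then $F(\Sigma)$ has exactly one further cycle, and this cycle contains all vertices of the root loop.*

**Proof.** The first claim holds by definition. For the second, start from $F(\emptyset)$, which is the union of the loops, and add the options of $\Sigma$ one at a time. The idle edges of the next junction lie on $m$ different cycles: the cycle through the root loop and $m-1$ untouched loops. Deleting these edges leaves $m$ paths, which the active edges join into one cycle. ■

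**Lemma 2** *For fixed $B$ and $d\ge3$, one can choose the wires and realize $\Gamma$ in polynomial time as an induced subgraph of the lattice $\mathbf Z^d$ with $O(p^{d/(d-1)})$ vertices. In each junction, the active edges parallel to the first axis outnumber the idle ones by exactly two.*

**Proof.** Call the last coordinate the *height*.

*A single junction.* Take the boundary of the rectangle $[0,m-3]\times[0,3]$ in the first two coordinates, at height zero. It is an induced cycle $v_1,\dots,v_{2m}$. All sides have odd length, so we can alternate the edges in such a way that both sides parallel to the first axis begin and end with active edges. This gives the required excess of two.

Put $t_i=(-4i-4,0)$ in the first two coordinates. From $v_i$ run a path vertically to height $(-1)^i2i$, then horizontally to $t_i$, and then vertically up to height $4m+2$. Its last vertex is called a *terminal*.

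The horizontal part is a shortest lattice path in the first two coordinates that stays at distance greater than one from all $t_j$ with $j\ne i$ and from all $v_j$ with $j\ne i$, $j\equiv i\pmod2$. Such a path exists: step twice away from the rectangle, go round it to the line $x_2=-2$, follow this line, and step twice to $t_i$.

The resulting graph is induced. Indeed, shortest paths have no chords, and the horizontal parts have heights that differ by at least two from each other and from zero. They avoid the neighborhoods of the other vertical parts. Adjacent vertices of the rectangle send their paths in opposite directions.

This piece has bounded size, and there are $O(p)$ junctions. Place copies of it at mutual distance at least two, so that all terminals have height zero and lie in $4\cdot[L]^{d-1}$. Here $[L]=\{1,\dots,L\}$ and $L=O(p^{1/(d-1)})$ is even. It remains to join prescribed pairs of terminals above height zero.

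*Factoring a permutation.* Choose a permutation of $[L]^{d-1}$ that sends each prescribed pair to two points differing by the first unit vector $e_1$. It is a product of $2d-3$ permutations, each changing only one coordinate.

To see this, form a bipartite multigraph whose two sides are copies of the set of lines parallel to the first axis. For each point put an edge from its line to the line of its image. The multigraph is $L$-regular, so by König's theorem it has a proper edge coloring with $L$ colors. First move each point along its line until its first coordinate equals its color. Then move it to its target line with the first coordinate fixed, which is the same problem in one dimension less. Finally move it along the target line. The claim follows by induction.

*Routing.* We work at half scale, so that paths start at the points $2a$, $a\in[L]^{d-1}$. A factor $\pi$ changing coordinate $i$ is realized in a stage of height $L+1$. Choose another horizontal direction $i'\ne i$, which is possible because $d\ge3$. The path from $2a$ rises by $a_i$, steps by $e_{i'}$, and runs parallel to $e_i$ until it is above $2\pi(a)+e_i+e_{i'}$. It then steps by $-e_{i'}$ and rises to the top of the stage.

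These paths are disjoint. Their initial vertical parts have coordinates $i$ and $i'$ even. Their final vertical parts have coordinate $i$ odd and coordinate $i'$ even. Their horizontal runs have coordinate $i'$ odd, and two runs of equal height lie on different lines. The next stage starts from the same grid shifted by $e_i$.

After the last stage, join each prescribed pair by two horizontal steps, and discard the paths that do not start at terminals. Now double the scale and insert the midpoints of all edges. A midpoint is adjacent only to the two ends of its edge, so the paths form an induced subgraph. They meet height zero only at the terminals, and the junction pieces lie otherwise below height zero, so the whole graph is induced. There are $O(p)$ wires of length $O(L)$, which gives the vertex count. ■

Put $\tau=1/(216m)$. Let $V_\varphi$ be the vertex set of $\Gamma$ with the first coordinate multiplied by $1+\tau$. Edges of $\Gamma$ have length $1$ or $1+\tau$, all other pairs have length at least $\sqrt2$, and $\varrho=1$. By Lemma 2,
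$$w(F(\Sigma))=w_0+2\tau(|\Sigma|-g),\qquad\text{where } w_0=w(F(\emptyset))+2\tau g.\tag{6}$$

**Theorem 2** *There is a constant $K\ge1$, depending only on $B$, for which the following hold.*

*(a) From an assignment $x$ one can compute in polynomial time a tour $F_x$ of $V_\varphi$ such that $w(F_x)\le w_0+Ku(x)$ and, for every satisfying assignment $y$,*
$$|F_x\otimes F_y|\ge|x-y|-u(x).$$

*(b) From a tour $F$ of $V_\varphi$ one can compute in polynomial time an assignment $x$ such that $u(x)\le K\,(w(F)-w_0)$ and, for every satisfying assignment $y$,*
$$w(F\otimes F_y)\le K\,\big(w(F)-w_0+|x-y|\big).$$

*In particular, $F_y$ is an optimal tour of length $w_0$ for every satisfying $y$.*

**Proof.** (a) Let $\Sigma_x$ contain the option $v=x(v)$ of each variable and, for each satisfied clause, the restriction of $x$ to it. These options pairwise share only the root. Each violated clause leaves $m-1$ items uncovered, and there are no other uncovered items. By Lemma 1, $F(\Sigma_x)$ consists of a main cycle and at most $mu(x)$ loops. By (6), its length is at most $w_0$.

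Merge the loops into the main cycle one at a time. A loop has a vertex $s$ in some junction, and this junction also contains a vertex $t$ of the main cycle, with $|st|\le2m$. Replace an edge $ss'$ of the loop and an edge $tt'$ of the main cycle by $st$ and $s't'$. This changes four edges and, by the triangle inequality, adds at most $4m$ to the length.

The result is a tour $F_x$ with
$$w(F_x)\le w_0+4m^2u(x),\qquad |F_x\otimes F(\Sigma_x)|\le4m\,u(x).$$
If $y$ is satisfying, then $F_y=F(\Sigma_y)$. Each variable on which $x$ and $y$ differ changes two junctions, so $|F(\Sigma_x)\otimes F_y|\ge4m|x-y|$. This proves (a).

(b) Call the edges of $F$ outside $\Gamma$ *foreign*. Let $b$ be their number and $\ell\ge\sqrt2\,b$ their total length.

Every wire edge has an end that is an inner vertex of its wire. If $j$ wire edges at such a vertex are missing from $F$, then $F$ has $j$ foreign edges there. Hence at most $2b$ wire edges are missing.

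Call a junction *damaged* if it meets a foreign edge or a missing wire edge. At most $4b$ junctions are damaged. At each vertex of an undamaged junction, $F$ uses the wire edge and exactly one junction edge. So in this junction $F$ contains either exactly the idle edges or exactly the active edges. Let $\Sigma$ consist of the options of the undamaged junctions of the second kind. Then
$$|F\otimes F(\Sigma)|\le b+2b+2m\cdot4b\le9mb.\tag{7}$$

Both $F$ and $F(\Sigma)$ have $n$ edges, so we may subtract one from every length when comparing them. Since $\ell-b\ge\ell/4$, (7) gives
$$w(F)-w(F(\Sigma))\ge\ell/4-9m\tau b.\tag{8}$$

Let $h$ be the number of items uncovered by $\Sigma$. Their loops are disjoint cycles of $F(\Sigma)$, none of them Hamiltonian, so each has an edge outside $F$. Therefore $h\le9mb$. Because of the private items, at most $h$ groups have no option in $\Sigma$.

Let $f$ be the sum, over the groups having an option in $\Sigma$, of the number of such options minus one. Then $|\Sigma|-g\ge f-h$. Combining this with (6) and (8), and using $b\le\ell$ and $27m\tau=1/8$, we obtain
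$$\Delta:=w(F)-w_0\ \ge\ \ell/4-27m\tau b+2\tau f\ \ge\ \ell/8+2\tau f.\tag{9}$$
Thus $\Delta\ge0$, and $\ell,b,h,f$ are all $O(\Delta)$. Here and below the implied constants depend only on $B$.

Call a group *regular* if it has exactly one option in $\Sigma$. At most $h+f$ groups are not regular. Give each variable with a regular group its selected value, and give the other variables the value zero. This defines $x$.

Call a clause $C$ *good* if its group and the groups of its variables are regular and all its link items are covered. At most $(B+1)(h+f)+h=O(\Delta)$ clauses are not good.

Let $C$ be good, with selected option $\sigma$, and let $v$ be one of its variables. The item $(v,C,1-x(v))$ is covered, but not by the selected option of $v$. So it belongs to $\sigma$, which means that $\sigma(v)=x(v)$. Hence $x$ satisfies $C$, and $u(x)=O(\Delta)$.

Finally, let $y$ be satisfying. The sets $\Sigma$ and $\Sigma_y$ agree on each regular variable with $x(v)=y(v)$, and on each good clause on whose variables $x$ and $y$ agree. So they differ in $O(\Delta+|x-y|)$ groups. A group has at most $2^B$ junctions, each of length at most $4m$. Therefore
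$$w(F(\Sigma)\otimes F_y)=O(\Delta+|x-y|).$$
By (7), also $w(F\otimes F(\Sigma))\le\ell+18mb=O(\Delta)$. Adding the two bounds proves (b). The last assertion follows from (a) and $\Delta\ge0$. ■

**Corollary 1** *If $\varphi$ is $\beta$-stable, then $V_\varphi$ has $r^a\ge1/(K+K^2/\beta)$, and its optimal tour yields the satisfying assignment of $\varphi$.*

**Proof.** For any tour $F$, Theorem 2(b) and (2) give
$$w(F\otimes F_y)\le K\big(\Delta+u(x)/\beta\big)\le(K+K^2/\beta)\,\Delta,$$
where $\Delta=w(F)-w(F_y)$. Now apply (1). For the optimal tour we have $\Delta=0$, and so $u(x)=0$. ■

### Example

Let $\varphi$ be the single clause $v_1\vee v_2$, and take $m=6$. There are seven junctions, two for each variable and three for the clause. There are sixteen loops, belonging to the root, four link items and eleven private items.

The assignment $(1,0)$ selects three junctions. Each reduces the number of cycles by five, so a tour results. The assignment $(0,0)$ selects no junction of the clause and leaves six cycles.

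The tours of $(1,0)$ and $(1,1)$ differ in four junctions, that is, in 48 edges. This number does not depend on the lengths of the wires.

## 4. Lower bounds for tours and radii

Multiplying $V_\varphi$ by $216m$ changes neither $r^a$ nor $r^s/\varrho$. All results below therefore hold for points with integer coordinates bounded by a polynomial in $n$. Randomized algorithms are required to succeed with probability at least $2/3$. On an input that violates its promise, an algorithm is simply stopped at its time bound.

**Theorem 3** *(i) There is $\delta>0$ such that, for every $d\ge3$, no randomized polynomial-time algorithm finds the optimal tour for all point sets in $\mathbf R^d$ with $r^a\ge\delta$, unless NP = RP.*

*(ii) Assume Gap-ETH. There is $\delta>0$ such that for every $d\ge3$ and some $c_d>0$, no randomized algorithm finds the optimal tour for all sets of $n$ points in $\mathbf R^d$ with $r^a\ge\delta$ in time $O(2^{c_dn^{1-1/d}})$.*

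**Proof.** (i) Take $B,\beta$ from (F2) and $\delta=1/(K+K^2/\beta)$. Given an instance of satisfiability, produce $\varphi$ by (F2) and run the supposed algorithm on $V_\varphi$. Decode its output by Theorem 2(b), and accept if the assignment satisfies $\varphi$.

Unsatisfiable inputs are never accepted. By Corollary 1, satisfiable inputs are accepted with inverse polynomial probability. Repetition then places satisfiability in RP.

(ii) Let $B_0,\beta_0,c_0$ be as in Gap-ETH. Apply Theorem 1 with $\eta=\min\{1,\beta_0/2,c_0/3\}$ to obtain $B$ and $\beta$, and put $\delta=1/(K+K^2/\beta)$. By Lemma 2 there is a constant $C_d$ such that $V_\varphi$ has $n^{1-1/d}\le C_dp$. Put $c_d=c_0/(3C_d)$.

Given an instance $\psi$ of $\mathrm{Gap}(B_0,\beta_0)$, make $\lceil3\cdot2^{\eta p}\rceil$ independent trials. In each, produce $\varphi$ by Theorem 1, run the supposed algorithm on $V_\varphi$, and decode its output. Accept if some decoded assignment violates at most $\eta p$ clauses of $\psi$.

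Since $\eta<\beta_0$, a negative instance is never accepted. For satisfiable $\psi$, each trial succeeds with probability at least $\frac23\,2^{-\eta p}$, by Theorem 1 and Corollary 1. So we accept with probability at least $1-e^{-2}>2/3$. The total time is $2^{2c_0p/3}p^{O(1)}$, which contradicts Gap-ETH. ■

We now turn to estimating the radii. A *set of $k$ best tours* consists of the first $k$ tours in some ordering by nondecreasing length.

**Theorem 4** *There is $\delta>0$ such that the following problem is NP-hard for every $d\ge3$, every $\varepsilon\in(0,\delta)$ and every positive integer $\kappa$. Given $n$ points in $\mathbf R^d$, their unique optimal tour, and a set of $n^\kappa$ best tours, distinguish between the cases*
$$r^a\ge\delta\qquad\text{and}\qquad r^s\le\varepsilon\varrho.$$
*Under Gap-ETH the same problem, with a possibly smaller $\delta$, cannot be solved in time $2^{o(n^{1-1/d})}$.*

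Since $\varrho\,r^a\le r^s$, the first case bounds both radii from below and the second bounds both from above.

**Proof.** Let $\psi$ be an instance of $\mathrm{Gap}(B_0,\beta_0)$ with variables $x_1,\dots,x_p$, where $p$ is large and $\beta_0\le1$. Take an explicit expander: a multigraph on $\{1,\dots,p\}$ of bounded degree in which at least $|Z|$ edges leave every set $Z$ with $|Z|\le p/2$. Let $\theta\in(0,1/4]$ be a constant chosen below, and put $t=\lceil\theta p\rceil$.

Introduce variables $z_1,\dots,z_p$, and let $\varphi$ consist of

- two clauses expressing $z_i=z_j$ for each edge $ij$ of the expander;
- the clauses $\neg x_i\vee z_i$ for all $i$;
- for each clause $C$ of $\psi$, the clause $C\vee\neg z_i$, where $x_i$ is the first variable of $C$;
- the clauses $\neg z_i$ for $i\le t$.

This is a $B$-formula with $B$ independent of $\theta$. Let $K$ be the constant of Theorem 2 for this $B$, and take $\theta=\varepsilon/(4K)$. The zero assignment satisfies $\varphi$. Its tour $F^o$ is optimal and can be computed in polynomial time.

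Consider an assignment violating $u$ clauses of $\varphi$, and let $Z=\{i:z_i=1\}$. By the clauses of the second kind, its distance from zero is at most $2|Z|+u$. If $|Z|\le p/2$, the expander gives $u\ge|Z|$. If $|Z|>p/2$, then
$$u\ge p-|Z|\qquad\text{and}\qquad u\ge t-(p-|Z|),$$
so $u\ge t/2$. In both cases $|Z|\le2u/\theta$. Hence $\varphi$ is always $(\theta/5)$-stable. By Corollary 1, $F^o$ is the unique optimal tour, and $r^a\ge\delta'$ for a constant $\delta'>0$ depending on $\varepsilon$.

Suppose that every assignment violates at least $\beta_0p$ clauses of $\psi$. For $|Z|>p/2$ we then also have $u\ge\beta_0p-B_0(p-|Z|)$, and so $u\ge\beta_0p/(B_0+1)$. Thus $\varphi$ is $\beta$-stable with $\beta=\beta_0/(2B_0+3)$. Corollary 1 gives $r^a\ge\delta$, where $\delta=1/(K+K^2/\beta)$ does not depend on $\varepsilon$.

Suppose instead that $\psi$ is satisfiable. A satisfying assignment of $\psi$, together with $z_1=\dots=z_p=1$, violates exactly $t$ clauses of $\varphi$ and has distance at least $p$ from zero. For large $p$ we have $t\le2\theta p\le p/2$. By Theorem 2(a) and (1),
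$$r^s\le\frac{Kt}{p-t}\le4K\theta=\varepsilon\varrho.$$

It remains to compute the best tours. The tour $F^o$ contains $\lfloor n/3\rfloor$ edge-disjoint paths with three edges. Interchanging the two inner points of such a path adds at most twice the length of its middle edge, hence at most $4$. Doing this in any $\kappa+1$ of the paths produces, for large $n$, more than $n^\kappa$ distinct tours of length at most $w(F^o)+4(\kappa+1)$.

Since $r^a\ge\delta'$ and $\varrho=1$, each of the $n^\kappa$ best tours therefore differs from $F^o$ in at most $4(\kappa+1)/\delta'$ edges. All such tours can be listed in polynomial time. They can also be sorted in polynomial time, because each comparison involves a bounded number of square roots.

With the constants of (F1) this proves NP-hardness. With those of Gap-ETH it proves the last assertion, since $\varphi$ has $2p$ variables and $n^{1-1/d}=O(p)$. ■

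**Corollary 2** *Let $d\ge3$, and let $\delta$ be the constant in the NP-hardness statement of Theorem 4. Unless P = NP, $r^a$ cannot be computed in polynomial time with additive error $\delta/3$. Unless NP = coNP, for no $\varepsilon\in(0,\delta)$ is there a sound system of polynomial-size certificates, checkable in polynomial time, that establishes $r^a>\varepsilon$ for all point sets with $r^a\ge\delta$.*

**Proof.** For the first claim take $\varepsilon=\delta/4$ in Theorem 4. For the second, the reduction maps negative instances of an NP-hard problem to point sets with $r^a\ge\delta$, and positive instances to point sets with $r^a\le\varepsilon$. The certificates would thus prove negative answers. ■

The last theorem concerns the weaker task of finding any tour that is optimal within the accuracy of the data.

**Theorem 5** *There is $\delta>0$ such that, for every $d\ge3$, it is NP-hard to find for a given point set in $\mathbf R^d$ a tour that is optimal for at least one $c\in T_\delta$. Under Gap-ETH this task, with a possibly smaller $\delta$, cannot be performed in time $2^{o(n^{1-1/d})}$.*

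**Proof.** Let $\psi$ be an instance of $\mathrm{Gap}(B_0,\beta_0)$, and let $F$ be a tour of $V_\psi$ that is optimal for some $c\in T_\delta$. Let $x$ be the assignment decoded from $F$.

If $y$ satisfies $\psi$, comparing $F$ with $F_y$ under $c$ gives
$$(1-\delta)\,w(F\setminus F_y)\le(1+\delta)\,w(F_y\setminus F).$$
With $\Delta=w(F)-w_0$, this and Theorem 2(b) imply
$$\Delta\le\delta\,w(F\otimes F_y)\le\delta K(\Delta+p).$$
Take $\delta<\min\{1/(2K),\ \beta_0/(2K^2)\}$. Then $\Delta\le2\delta Kp$, and hence $u(x)\le2\delta K^2p<\beta_0p$.

For a negative instance, $u(x)\ge\beta_0p$ holds for every $x$. So $F$ decides the instance. Both claims follow from (F1), Gap-ETH and Lemma 2. ■

## 5. Conclusions

In dimensions three and higher, the length of a shortest tour can be approximated efficiently to any fixed precision, but its accuracy radius cannot, unless P = NP. The two quantities use different scales. The relative error of a tour is measured against its whole length, whereas the accuracy radius is measured against the edges in which two tours differ. In our point sets almost all of the length lies in wires shared by the competing tours.

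The experiments of Libura et al. (1998) suggested that longer lists of best tours quickly stop improving the bounds on the radii. Theorem 4 shows that, in the worst case and unless P = NP, no polynomial-time use of a polynomially long list can close the gap.

The third dimension is needed only to let wires pass one another. If the junctions in Lemma 2 are placed in one row, a single routing stage suffices and the second coordinate stays bounded. The bounds on polynomial-time algorithms therefore hold already for point sets in a slab of $\mathbf R^3$ of thickness $O(\varrho)$. The construction does not apply to points in the plane.

The constants $\delta$ obtained here are small and not explicit. The value of the accuracy radius at which the problem becomes easy is not determined. For metric instances, unless NP = RP, it is positive by Theorem 3, and it is at most $2/7$ by Mihalák et al. (2011).
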